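\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\sw}{\sigma_w}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dth}{\frac{d\theta}{2\pi}}
\DeclareMathOperator{\artanh}{artanh}

\title{Disentangling transient chaos:\\ nearly matching bounds on the depth of statistical learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random deep network in its chaotic phase turns a circle into a curve whose length is exponential in the depth. We ask whether a learner that does not know the weights can disentangle this curve, and how many sequential stages it needs. We treat bias-free $\tanh$ networks with Gaussian weights of any strength $\sw>1$, widths between $N$ and $2N$, and depth $D\le N$. A statistical query learner with $r$ rounds cannot predict position on the circle unless its number of queries or its inverse tolerance is at least $e^{\Omega(D/r)}/\mathrm{poly}(N)$. Conversely, if the widths strictly increase and $D\ge C\log N$, then $O(D)$ rounds and polynomial time suffice, given output activities to $O(D\log N)$ bits. For such networks this determines, up to a factor $\log N$, the number of rounds an efficient learner needs. The same construction recovers the circle from polynomially many unlabeled samples. Both bounds come from chaos, which hides the early layers from any one batch of statistics and makes the neurons of each late layer nearly independent along the curve.
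\end{abstract}

\section{Introduction}

A common explanation for the power of depth is that data lie on tangled manifolds, which successive layers gradually flatten \cite{dicarlo,bengio}. This explanation contains two claims. The first is that a very tangled manifold can be flattened by learning one stage at a time, with little or no supervision. The second is that many stages are needed.

Poole, Lahiri, Raghu, Sohl-Dickstein and Ganguli \cite{poole} supplied a natural test case. Their mean field theory predicts that a chaotic random network stretches a circle into a curve of exponential length and global curvature, which spreads through hidden space (see also \cite{raghu,amari,dilillo}). They also observed numerically that such a network maps an exponentially curved decision boundary to a flat one. In these results the network is given. This leaves open whether a generic, exponentially tangled manifold can be disentangled \emph{from data}. There is reason for doubt. Polynomially many samples from the curve are pairwise almost orthogonal, so methods built on neighborhoods \cite{isomap} have no neighbors to work with.

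Earlier theory addresses other regimes. Depth separations for representation \cite{eldan,telgarsky,safran} use specially constructed functions, and the algorithmic separation of \cite{renwang} is between constant and logarithmic depth. Gradient descent provably separates curves of controlled geometry \cite{buchanan}. Layerwise learning is known to succeed for sparse random networks of at most logarithmic depth \cite{arora}, for tree structured models at a sample cost exponential in the number of levels \cite{rhm}, and when labels are available throughout a hierarchy \cite{daniely}. Generators can be inverted layer by layer when their weights are known \cite{lei}, while learning even a shallow generator is hard for statistical queries in the worst case \cite{chen}. Decorrelation makes deep random sign networks with one output hard to learn \cite{das}, but gives no matching algorithm. Finally, adaptive statistical queries are known to be stronger than a single batch \cite{kasi,danielyfeldman}.

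Here we prove both claims for the bias-free ensemble of \cite{poole} with slowly increasing widths. We measure the depth of a learning procedure by its number of rounds of statistical queries. For a curve tangled by $D$ layers of width about $N$, any learner with polynomial resources needs $\Omega(D/\log N)$ rounds, and an explicit polynomial time learner needs only $O(D)$. The depth may be as large as the width. To our knowledge, neither a polynomial time method for these curves nor such a lower bound on rounds was known.

\section{Transient chaos at finite width}

Consider the network
\begin{equation}
\x^l=\tanh(\h^l),\qquad \h^l=\W^l\x^{l-1},\qquad l=1,\dots,D,
\end{equation}
where $\W^l$ is an $N_l\times N_{l-1}$ matrix of independent centered Gaussians of variance $\sw^2/N_{l-1}$. \emph{Throughout the paper} we assume
\begin{equation}\label{eq:standing}
\sw>1\ \text{is fixed},\qquad N\le N_l\le 2N\quad(1\le l\le D),\qquad D\le N,
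\end{equation}
and that $N$ is large. Constants $c,C>0$ depend only on $\sw$ and on parameters that are explicitly fixed. They may change from line to line.

Let $\mathcal Dz$ be the standard Gaussian measure. The length map of \cite{poole}, $\mathcal V(q)=\sw^2\int\mathcal Dz\,\tanh^2(\sqrt q z)$, has a unique positive fixed point $q^*$. We write $\gamma(f)=\int \mathcal Dz\,f(\sqrt{q^*}z)$. The stretch factor $\chi_1=\sw^2\gamma(\tanh'^2)$ exceeds $1$, so the network is chaotic. The input is the circle at the fixed point radius,
\[
N_0=2,\qquad \x^0(\theta)=\sw^{-1}\sqrt{2q^*}\,(\cos\theta,\sin\theta),\qquad \theta\ \text{uniform}.
\]
The geometry of the curve is described by
\[
Q^{l+1}(\theta,\theta')=\frac{\sw^2}{N_l}\,\x^l(\theta)\cdot\x^l(\theta').
\]
Given the first $l$ layers, the functions $\h_j^{l+1}(\cdot)$ are independent centered Gaussian processes with this covariance.

In the Supplementary Material (SM) we control the fluctuations of $Q^l$ around its mean field dynamics at all depths (Lemma \ref{lem:pair}). In particular, with high probability the output curve has length at least $\chi_1^{(1/2-o(1))D}$. When $D/\log N\to\infty$, polynomially many random points on it have all pairwise correlations $O(N^{-2/5})$.

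\section{Shallow statistical learners cannot disentangle}

We use the statistical query model \cite{kearns}. The learner knows $\sw$ and the architecture, but not the weights. In each \emph{round} it submits a batch of measurable functions $F(\theta,\x)\in[-1,1]$, which may depend on the answers from earlier rounds. For each one, an \emph{oracle} returns a number within the \emph{tolerance} $\tau$ of
\[
\int\dth\,F(\theta,\x^D(\theta)).
\]
A query is \emph{unlabeled} if it ignores its first argument. At the end the learner outputs a predictor $f:\R^{N_D}\to[-1,1]$, with error
\[
\mathrm{err}(f)=\int\dth\,\big(f(\x^D(\theta))-\cos\theta\big)^2 .
\]
The zero predictor has error $1/2$. Estimating a fixed list of moments takes one round. So does one step of gradient descent on any architecture, if the gradients of single examples are bounded and their mean is known to accuracy $\tau$.

\begin{theorem}\label{thm:lower}
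Assume \eqref{eq:standing}. For every learner that uses $r$ rounds, $T$ queries in total and tolerance $\tau$, with any amount of randomness and computation, there is an oracle for which
\[
\Pr\big[\mathrm{err}(f)<\tfrac12-2\tau\big]\le CN(T+1)\,\tau^{-2}\,e^{-cD/(r+1)} .
\]
The probability is over the network and the coins of the learner and the oracle.
\end{theorem}

With a bounded number of rounds the cost is thus exponential in $D$. If $T$ and $1/\tau$ are polynomial in $N$, success requires $r+1=\Omega(D/\log N)$.

The reason is that chaos forgets. Suppose that a query depends only on the last $k$ weight matrices. Up to an error exponentially small in $m$, its answer is then determined by the last $k+m$. The oracle may replace all earlier layers by an independent copy without being detected. Each round therefore exposes only a thin slab of new layers, while the relation to $\theta$ is stored at the bottom.

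\section{Chaos makes hidden neurons nearly independent}

Every hidden neuron is a function of the single number $\theta$. Nevertheless, after logarithmically many layers, small groups of neurons in one \emph{fixed} network behave like independent random variables as $\theta$ varies. That nearly orthogonal points have nearly Gaussian projections goes back to \cite{df}. We need a much more accurate statement. Say that a function $f(h)$ has \emph{order at least $R$} if $\gamma(h^if)=0$ for $0\le i<R$.

\begin{theorem}\label{thm:indep}
Assume \eqref{eq:standing}. Fix $k$ and a finite family $\mathcal F$ of continuous functions of at most exponential growth. With probability at least $1-1/N$, the following hold in every layer $l\ge C\log N$.

(a) Let $j_1,\dots,j_s$ be distinct neurons, with $s\le k$. Let $f_i\in\mathcal F$ have order at least $R_i$, where $0\le R_i\le k$ and $R=\sum_iR_i\ge1$. Then
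\[
\Big|\int\dth\prod_{i}f_i\big(\h^l_{j_i}(\theta)\big)\Big|\le \tfrac12N^{-R/6}.
\]

(b) For even $p\le k$ and all $u$, we have $\int\dth\,(u\cdot\x^l(\theta))^p\le C_p|u|^p$, where $C_p$ depends only on $p$ and $\sw$.
\end{theorem}

This suggests independent component analysis (ICA), since $\artanh\x^{l+1}=\W^{l+1}\x^l$ is a linear mixture of nearly independent sources. Guarantees for independent sources do not apply directly, because many small correlations can add up to an effect of order one. Part (a) provides a remedy. Seen through a test function of high order, a neuron decouples from the others to any prescribed polynomial accuracy.

\section{Deep learners disentangle in polynomial time}

We now let every layer have at least one more neuron than the previous one. Running time counts operations on real numbers, including evaluations of elementary functions. The learner builds an encoder
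\begin{equation}\label{eq:enc}
\hat\x^{l}=B^l\artanh(\hat\x^{l+1}),\qquad l=D-1,\dots,l_0,
\end{equation}
where $\hat\x^D$ is the observed output and $l_0=O(\log N)$.

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing}, $N_1<\dots<N_D$ and $D\ge C\log N$. There is a learner that uses $CD$ rounds, time $N^C$ and tolerance $N^{-C}$, with queries that can be evaluated in time $N^C$. All its rounds except the last are unlabeled. For every oracle, the following hold with probability at least $1-C/N$.

(a) For each $l\ge l_0$ there is a signed permutation $P_l$ such that $|\hat\x^l(\theta)-P_l\x^l(\theta)|\le N^{-98}$ for all but a $1/N$ fraction of $\theta$.

(b) The predictor satisfies $\mathrm{err}(f)\le N^{-1/2}$.

This remains true if $\x^D$ is observed with an arbitrary error of norm at most $N^{-CD}$.
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} match up to a factor $\log N$. With access to samples, labels can be dropped altogether.

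\begin{theorem}\label{thm:unsup}
Under the assumptions of Theorem \ref{thm:upper}, there is a polynomial time algorithm that takes $N^C$ independent unlabeled samples of $\x^D(\theta)$ and returns a map $\Psi:\R^{N_D}\to\R^2$ computable in polynomial time. With probability at least $1-C/N$, there is an orthogonal matrix $O$ such that
\[
|\Psi(\x^D(\theta))-O(\cos\theta,\sin\theta)|\le N^{-1/3}
\]
for all but a $1/N$ fraction of $\theta$.
\end{theorem}

Each layer is learned in three steps. First, a single neuron is bounded, whereas a dense combination of neurons has large high moments. We give a sum of squares proof that three moment conditions single out the neurons, and round as in \cite{mss}. This locates each neuron to constant accuracy. Second, a variant of the FastICA iteration \cite{hyvarinen}, with nonlinearities designed using Theorem \ref{thm:indep}, reaches polynomial accuracy.

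Polynomial accuracy is not enough, since inverting a layer can multiply errors by a power of $N$. The third step uses the extra neuron. It forces an exact linear relation on $\h^l$, and the violation of this relation measures the remaining error in $B^l$. All layers found so far are refined simultaneously in every round. When the learner reaches layer $l_0$, the curve has only polynomial length and classical methods finish the task.

\section{Discussion}

For these networks, the logarithm of the length of the tangled curve governs the cost of disentangling it. Efficient learning is possible, but a statistical learner must proceed through nearly as many stages as there are layers. Chaos is responsible for both facts.

The results have limits. The lower bound concerns rounds of statistical queries. It does not bound the depth of a circuit that is given the weights, nor does it cover algorithms that inspect individual samples. The algorithm has a large exponent, and it needs strictly increasing widths, zero biases and $O(D\log N)$ bits of precision. We do not know whether efficient disentangling survives inverse polynomial noise, or whether the factor $\log N$ between the two bounds can be removed.

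\clearpage
\appendix
\part*{Supplementary Material}

Appendices A and B prove the lower bound. Appendix C proves near independence, and Appendices D--F construct the learner. We call a quantity \emph{tiny} if it is $O(N^{-a})$ for every fixed $a$. Distance on the circle is written $|\theta-\theta'|$.

\section{Derivation of the estimates for two points}

For $h>0$ we have $0<h\tanh'h<\tanh h$, which gives $0<\mathcal V'(q)<\mathcal V(q)/q$. So $\mathcal V(q)/q$ decreases from $\sw^2$ to $0$, the fixed point $q^*$ is unique, and $\mathcal V'(q^*)<1$. By the Hermite expansion, the correlation map at length $q^*$ is
\[
\mathcal C(c)=\sum_{k\ \mathrm{odd}}p_kc^k,\qquad p_k\ge0,\qquad \sum p_k=1 .
\]
Put $\alpha=\gamma(\tanh')$ and $\rho=p_1=\sw^2\alpha^2$. Since $\tanh$ is not linear, $\rho<1$ and $\chi_1=\sum kp_k>1$. Since $\tanh''$ is bounded, $\sum k^2p_k<\infty$.

\subsection{Separation of nearby points}

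For fixed $\theta\ne\theta'$ write $q^l=Q^l(\theta,\theta)$, $\bar q^l=Q^l(\theta',\theta')$ and $d^l=q^l+\bar q^l-2Q^l(\theta,\theta')$.

\begin{lemma}\label{lem:pair}
Let $N^{-2/5}\le\omega\le\omega_0$, where $\omega_0$ is a small constant. With probability at least $1-CNe^{-cN\omega^2}$, the following hold for all $l\le D+1$.

(a) $|q^l-q^*|\le C\omega$ and $|\bar q^l-q^*|\le C\omega$.

(b) $Q^l(\theta,\theta')\le C\omega$ if $l\ge C\log\frac1{\omega|\theta-\theta'|}$.

(c) If $l\le D$ and $d^l\le\omega$, then $d^{l+1}=\chi_1(1+O(\omega))d^l$. If $d^l\le\omega$, then $d^1\le\dots\le d^l$.
\end{lemma}

Since $\x^l(\theta'+\pi)=-\x^l(\theta')$, applying (b) also to $\theta'+\pi$ bounds $|Q^l(\theta,\theta')|$.

\begin{proof}
Given the earlier layers, the pairs $(h,h')=(\h^l_j(\theta),\h^l_j(\theta'))$ are i.i.d.\ Gaussian, with $\mathrm{Var}(h-h')=d^l$. The entries of $Q^{l+1}$ are averages of bounded terms. The quantities $q^{l+1}-\bar q^{l+1}$ and $d^{l+1}$ are averages of terms bounded by $2\sw^2|h-h'|$ and $\sw^2(h-h')^2$. By Bernstein's inequality, with the stated probability these three kinds of quantity are within $\omega$, $\omega\sqrt{d^l}$ and $\omega d^l$ of their conditional means, for all $l$. Let $v<1$ be a Lipschitz constant of $\mathcal V$ near $q^*$. Since $q^1=\bar q^1=q^*$, induction gives (a).

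Suppose first that $\cos(\theta-\theta')\ge0$. We claim that until $d^l$ first exceeds $q^*$, it increases and
\begin{equation}\label{eq:radial}
|q^l-\bar q^l|\le\omega\sqrt{d^l}/(1-v).
\end{equation}
This holds at $l=1$. Assume it at $l$, with $d=d^l\le q^*$. Write $h-h'=\sqrt d Z$ and $(h+h')/2=aZ+bZ'$, with $Z,Z'$ independent standard Gaussians. By (a) and \eqref{eq:radial}, $a=O(\omega)$ and $b=\sqrt{q^*-d/4}+O(\omega)$. The conditional mean of $d^{l+1}/d$ is
\[
\sw^2\,\E\Big[Z^2\Big(\int_{-1/2}^{1/2}\tanh'(aZ+bZ'+t\sqrt dZ)\,dt\Big)^2\Big],
\]
which is Lipschitz in $(a,b)$ uniformly in $d$. Evaluating it at $(0,\sqrt{q^*-d/4})$ gives
\[
\frac{d^{l+1}}{d}=\frac{1-\mathcal C(c)}{1-c}+O(\omega)=\sum_kp_k(1+c+\dots+c^{k-1})+O(\omega),\qquad c=1-\frac d{2q^*}\ge\frac12 .
\]
This ratio is at least $1+(1-\rho)/3$. It equals $\chi_1+O(\omega)$ when $d\le\omega$. Also $|q^{l+1}-\bar q^{l+1}|\le v|q^l-\bar q^l|+\omega\sqrt d$, so \eqref{eq:radial} persists.

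Thus $d^l$ exceeds $q^*$ within $C\log(4/|\theta-\theta'|)$ layers. At the first such layer $d^l\le2q^*+O(\omega)$, so $c^l=Q^l(\theta,\theta')/q^*$ lies in $[-C\omega,\frac12+C\omega]$. From then on $c^{l+1}=\mathcal C(c^l)+O(\omega)$. For $|c|\le0.6$ we have $0\le\mathcal C(c)/c\le\rho+0.36(1-\rho)<1$. Hence $c^l$ stays in $[-C\omega,0.6]$, so that $d^l\ge q^*/2$, and $c^l$ falls below $C\omega$ after $C\log(1/\omega)$ further layers. This proves (b) and (c), and shows that $Q^l(\theta,\theta')\ge-C\omega$ at every layer.

If $\cos(\theta-\theta')<0$, this last bound for $\theta'+\pi$ gives $Q^l(\theta,\theta')\le C\omega$ at every layer. (For $\theta'=\theta+\pi$ this is immediate.) Then (b) holds and (c) is vacuous.
\end{proof}

The claims of Section 2 follow with $\omega=N^{-2/5}$. Near orthogonality is (b). For the length, take $\delta=\chi_1^{-N}$. By (c) and Markov's inequality, with high probability $|\x^D(\theta+\delta)-\x^D(\theta)|\ge\delta\chi_1^{(1/2-o(1))D}$ for most $\theta$. The length is at least $\delta^{-1}\int d\theta\,|\x^D(\theta+\delta)-\x^D(\theta)|$.

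\subsection{Loss of memory}

The \emph{Gram matrix} of two vectors in layer $l$ is their $2\times2$ matrix of inner products, multiplied by $\sw^2/N_l$. We measure such matrices by their largest entry.

\begin{lemma}\label{lem:mix}
There is a ball $\mathcal B$ of constant radius around $q^*I$ with the following property. For $1\le l<l+m\le D$ there is a law $\pi_{l,m}$ such that, for any two fixed vectors in layer $l$ with Gram matrix in $\mathcal B$, the joint law of their images in layer $l+m$ is within $CNe^{-cm}$ of $\pi_{l,m}$ in total variation.
\end{lemma}

\begin{proof}
In law, a layer of width $n$ acts on Gram matrices by the random map
\[
\Phi(Q)=\frac{\sw^2}{n}\sum_{j=1}^n\tanh(Q^{1/2}g_j)\tanh(Q^{1/2}g_j)^T,
\]
with independent standard Gaussians $g_j\in\R^2$. Its mean fixes $q^*I$. In the coordinates $(Q_{11},Q_{12},Q_{22})$, the derivative of the mean at that point is $\mathrm{diag}(\mathcal V'(q^*),\rho,\mathcal V'(q^*))$, which has norm less than $1$.

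Near $q^*I$, the second derivative of $\Phi$ is at most $\frac Cn\sum_j(1+|g_j|^2)$. Outside probability $Ce^{-cN}$ this is at most a constant, and the value and derivative of $\Phi$ at $q^*I$ are within any prescribed constant of their means. So for a small ball $\mathcal B$ and some $\beta<1$, outside that probability $\Phi$ maps $\mathcal B$ into itself and is $\beta$-Lipschitz there.

Apply the same $m-1$ random maps to the given Gram matrix and to $q^*I$. Outside probability $Cme^{-cN}$, the results lie in $\mathcal B$ and differ by at most $C\beta^m$. The pair in layer $l+m$ is a function of $N_{l+m}$ independent Gaussians with the resulting covariance. By Pinsker's inequality the two conditional laws differ by at most $C\sqrt N\beta^m$. Let $\pi_{l,m}$ be the law obtained from $q^*I$, and recall that $m\le N$.
\end{proof}

\section{Lower bound on the number of rounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
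Let $m=\lfloor D/(2r+2)\rfloor$. If $m=0$ the bound is trivial, so assume $m\ge D/(4r+4)$. Put $D_t=D-tm$ for $0\le t\le r+1$, so that $D_t\ge D/2$. Regard $f(\x)\cos\theta$ as one more query, asked in round $r+1$.

For round $t$, draw a fresh independent copy of layers $1,\dots,D_t$, and follow it by the true layers $D_t+1,\dots,D$. Let $\tilde\x^l(\theta)$ be the activities of this hybrid network. The \emph{decoy answer} to $F$ is
\[
\iint\dth\frac{d\tilde\theta}{2\pi}\,F(\theta,\tilde\x^D(\tilde\theta)).
\]
The oracle returns the decoy answer if it is within $\tau$ of the true value, and the true value otherwise.

Consider the ideal run, in which the learner always receives decoy answers. If all $T+1$ of them are within $\tau$ of the truth, the real run coincides with the ideal one. The last decoy answer is $0$, so in that case $\mathrm{err}(f)\ge\frac12-2\tau$. By Chebyshev's inequality, it suffices to show that each decoy answer in the ideal run has mean squared error at most $CNe^{-cm}$.

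A query $F$ of round $t$ is determined by the learner's coins, the copies from earlier rounds, and the true weights above layer $D_{t-1}$. Condition on all of these. Composing $F$ with those upper layers gives a fixed function $G(\theta,z)\in[-1,1]$ of the activity $z$ in layer $D_{t-1}$. The squared error is the average over $\theta,\tilde\theta,\theta',\tilde\theta'$ of
\[
\big[G(\theta,\x(\theta))-G(\theta,\tilde\x(\tilde\theta))\big]\,\big[G(\theta',\x(\theta'))-G(\theta',\tilde\x(\tilde\theta'))\big],
\]
with activities taken in layer $D_{t-1}$. Expanding gives four terms $\pm G(\theta,z)G(\theta',z')$. In each, $(z,z')$ is the image of a pair in layer $D_t$ under $m$ common layers that are independent of that pair.

We check that these four pairs have Gram matrices in $\mathcal B$. Take $\omega$ to be a small constant in Lemma \ref{lem:pair}. Exclude the angles for which $\theta-\theta'$ or $\tilde\theta-\tilde\theta'$ is within $Ce^{-cD}$ of a multiple of $\pi$. Then the lemma handles the two pairs that come from a single network, outside probability $CNe^{-cN}$. For the two mixed pairs, part (a) handles the diagonal entries. Hoeffding's inequality handles the off-diagonal entry, since the two vectors are independent and their coordinates have independent uniform signs.

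By Lemma \ref{lem:mix}, the expectations of the four products are all within $CNe^{-cm}$ of the same number, $\int G(\theta,z)G(\theta',z')\,d\pi_{D_t,m}$. Their signs sum to zero. The excluded angles contribute at most $Ce^{-cD}$.
\end{proof}

\section{Derivation of near independence}

From now on $\omega=N^{-2/5}$.

\begin{proof}[Proof of Theorem \ref{thm:indep}]
(a) Let $X$ be the integral and let $m=15(k+3)$. The rows of $\W^l$ are independent, so
\[
\E X^{2m}=\E\prod_iK_i(Q),\qquad K_i(Q)=\E_{z\sim\mathcal N(0,Q)}\prod_{a=1}^{2m}f_i(z_a).
\]
Here $Q$ is the matrix $Q^l(\theta_a,\theta_b)$ for $2m$ independent uniform angles. Its diagonal entries are at most $\sw^2$, so $|K_i(Q)|\le C$ always.

The function $K_i$ is smooth near $q^*I$. At $Q=q^*I$, a derivative of order $t$ of the Gaussian density with respect to $Q$ equals that density times a polynomial in $z$ of degree at most $2t$. If $t<mR_i$, each monomial of this polynomial has degree less than $R_i$ in some $z_a$, so it integrates to zero against $\prod_af_i(z_a)$. By Taylor's theorem, $|K_i(Q)|\le C\|Q-q^*I\|^{mR_i}$ near $q^*I$.

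Outside probability $C\omega^{mR}$, all differences $\theta_a-\theta_b$ are at distance at least $\omega^{mR}$ from $\pi\mathbb Z$. For such angles and $l\ge C\log N$, Lemma \ref{lem:pair} gives $\|Q-q^*I\|\le C\omega$ outside a tiny probability. Hence $\E X^{2m}\le CN^{-2mR/5}$, and
\[
\Pr\big[|X|>\tfrac12N^{-R/6}\big]\le CN^{-mR/15}\le CN^{-k-3}.
\]
A union bound over the $O(N^{k+1})$ choices proves (a).

We may enlarge $\mathcal F$ to contain the centered functions $f-\gamma(f)$, which have order at least $1$. Expanding a product in terms of these gives, for distinct neurons,
\begin{equation}\label{eq:product}
\int\dth\prod_if_i(\h^l_{j_i})=\prod_i\gamma(f_i)+O(N^{-1/6}).
\end{equation}

(b) Let $\xi(h)=\tanh h-\alpha h$. It is odd and satisfies $\gamma(h\xi)=0$, so it has order at least $3$. Add its powers up to $k$ to $\mathcal F$, and assume $k\ge3$. For a unit vector $u$, expand $\int\dth(u\cdot\xi(\h^l))^p$ according to which indices coincide. By (a), an index that occurs once contributes a factor at most $N^{-1/2}\sum_j|u_j|\le\sqrt2$. An index that occurs $s\ge2$ times contributes $\sum_j|u_j|^s\le1$. If no index occurs once, \eqref{eq:product} bounds the coefficient. So $\|u\cdot\xi(\h^l)\|_{L^p}\le C_p$.

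Let $S_l=\sup_{|u|=1}\|u\cdot\x^l\|_{L^p}$, and use $\x^l=\alpha\W^l\x^{l-1}+\xi(\h^l)$. Consider the seminorm $\|y\|_*=\|y\cdot\x^{l-1}\|_{L^p}$. For a standard Gaussian $N_l\times N_{l-1}$ matrix $G$ and a standard Gaussian vector $g$, the Chevet--Gordon inequality \cite{gordon} states that
\[
\E\sup_{|u|=1}\|G^Tu\|_*\le\E\|g\|_*+\sqrt{N_l}\,\sup_{|y|=1}\|y\|_* .
\]
The right side is at most $\sqrt{pN_{l-1}}+\sqrt{N_l}S_{l-1}$. The supremum on the left is $S_{l-1}$-Lipschitz in $G$, so it exceeds its mean by $N^{1/4}S_{l-1}$ only with tiny probability. Since $\alpha\sw=\sqrt\rho$, we obtain
\[
\frac{S_l}{\sqrt{N_l}}\le\sqrt\rho\,(1+N^{-1/4})\frac{S_{l-1}}{\sqrt{N_{l-1}}}+\frac{C_p}{\sqrt N}.
\]
We always have $S_l\le\sqrt{N_l}$. As $\rho<1$, it follows that $S_l\le C_p$ after $C\log N$ further layers.
\end{proof}

\section{Recovering one layer from its moments}

\subsection{Good networks and test polynomials}

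Let $\Theta$ be the set of $\theta$ such that $|\h^l_j(\theta)|\le\log N$ for all $l,j$. Write $\av{\cdot}$ for the average over $\Theta$. Each $\h^l_j(\theta)$ is conditionally Gaussian with variance at most $\sw^2$. So the complement of $\Theta$ has tiny expected measure. By Cauchy--Schwarz and Markov's inequality, outside a tiny probability it contributes a tiny amount to every integral in Theorem \ref{thm:indep}(a).

We apply that theorem with $k$ and $\mathcal F$ large enough to cover the finitely many products that occur below, and with $\mathcal F$ closed under $h\mapsto-h$. This is not circular, because the constants $C_p$ do not depend on these choices. For a suitable $l_0=\lceil C\log N\rceil$, with probability $1-C/N$ the network is \emph{good} in the following sense.

\begin{itemize}
\item[(G1)] The complement of $\Theta$ has tiny measure, and so does the set of pairs $(\theta,\theta')$ that violate the conclusions of Lemma \ref{lem:pair}.
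\item[(G2)] In layers $l\ge l_0-1$, Theorem \ref{thm:indep} and \eqref{eq:product} hold for $\av{\cdot}$, with the bounds doubled.
\item[(G3)] $\|\W^1\|\le N$, and for $l\ge2$ the singular values of $\W^l$ lie in $[N^{-4},C]$.
\end{itemize}

For the lower bound in (G3), apply $\Pr[s_{\min}(G)\le t]\le2.35\,t\sqrt n$, valid for a standard Gaussian $n\times n$ matrix \cite{sst}, to a square block of $\W^l$. Fix a good network. Relabeling the neurons of a layer by a signed permutation preserves goodness.

We regard functions of $x$ as functions of $h$ through $x=\tanh h$, and put $w=\cosh^2h=1/(1-x^2)$. A function is \emph{null} if it has order at least $660$. By (G2), the average of a product over distinct neurons is at most $N^{-110}$ in size if one factor is null.

\begin{lemma}\label{lem:test}
There are polynomials $\psi,\zeta,\zeta_1,f,g$ in $x$ such that:

(i) $\psi$ is null and $\gamma(x\psi)=1$;

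(ii) $\zeta$ and $x\zeta$ are null, and $\gamma(w\zeta)=1$;

(iii) $\zeta_1$, $x\zeta_1$ and $w\zeta_1$ are null, and $\gamma(xw\zeta_1)=1$;

(iv) $g$ and $g'$ are null, and $\gamma(xg')=1$;

(v) $f-x$, $x(f-x)$, $f'$ and $xf'$ are null.
\end{lemma}

\begin{proof}
Let $i$ range over $0\le i<660$, and consider two lists of linear functionals of $F(x)$:
\[
\gamma(h^iF),\ \gamma(h^ixF),\ \gamma(h^iwF),\ \gamma(h^ixwF)
\qquad\text{and}\qquad
\gamma(h^iF),\ \gamma(h^ixF),\ \gamma(h^iF'),\ \gamma(h^ixF').
\]
It suffices to show that each list is linearly independent on polynomials, since its values can then be prescribed freely. The functionals are continuous on $C^1[-1,1]$. So a combination that vanishes on polynomials also vanishes on smooth functions compactly supported in $(-1,1)$.

For the first list this means $P_1+P_2\tanh h+U=0$, where $U=P_3\cosh^2h+P_4\sinh h\cosh h$ and the $P_i$ are polynomials in $h$. For the second, $F'=w\,dF/dh$, and integration by parts gives $P_1+P_2\tanh h=dU/dh-hU/q^*$. The coefficients of $e^{\pm2h}$ in $U$ are $(P_3\pm P_4)/4$. The operator $d/dh-h/q^*$ raises the degree of any such nonzero coefficient. In both cases, growth at $\pm\infty$ therefore forces $P_3=P_4=0$. Then $P_1=P_2=0$, because $\tanh$ is not rational.
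\end{proof}

Fix a layer $l\ge l_0-1$ of width $n$, and drop the layer index. Put $\Sigma=\av{\x\x^T}$, $m_k(u)=\av{(u\cdot\x)^k}$, $\mu_k=\gamma(x^k)$ and $\lambda=\gamma(\psi^2)$. In operator norm, $\av{\psi(\x)\x^T}=I+o(1)$ and $\av{\psi(\x)\psi(\x)^T}=\lambda I+o(1)$. Cauchy--Schwarz and (G2) give
\begin{equation}\label{eq:cov}
c|u|^2\le u^T\Sigma u\le C|u|^2 .
\end{equation}

We also need $\kappa=3\mu_2^2-\mu_4>0$. Choose $a$ with $\gamma(a^2h^2)=\mu_2$. As $|h|$ grows, $x^2-a^2h^2$ changes sign once, from positive to negative, while $x^2+a^2h^2$ increases. The first function has mean zero, so their product has negative mean. That mean is $\mu_4-3\mu_2^2$.

The rest of this appendix proves the following statement.

\begin{lemma}\label{lem:ica}
There are constants $k_1,C_1$ such that the following holds. Let $A$ be an unknown $n\times n$ matrix with $\|A\|\le C$ and $\|A^{-1}\|\le2N^4$. Suppose we are given the moments of $A\x$ of degree at most $k_1$, each to accuracy $N^{-C_1}$. Then in polynomial time, outside a tiny probability, we can find $B$ such that $BA$ is entrywise within $N^{-100}$ of a signed permutation.
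\end{lemma}

The algorithm manipulates linear functionals of $A\x$. For the analysis we write them as $u\cdot\x$, so the goal is to find the basis vectors $\pm e_j$. No step requires knowing these coordinates. By taking $C_1$ large, the estimates $\hat m_k$ differ from $m_k$, coefficient by coefficient, by an arbitrarily high power of $1/N$.

\subsection{From constant to polynomial accuracy}

Define $\mathcal T=\mathcal T_2\circ\mathcal T_1$, where
\[
\mathcal T_1(u)=\big(1-\av{g(u\cdot\x)}\big)u,\qquad \mathcal T_2(u)=\Sigma^{-1}\av{f(u\cdot\x)\,\x}.
\]
Both maps are computed from moments of bounded degree. By Lemma \ref{lem:test}(iv),(v), both move $e_j$ by $O(N^{-109})$. Their derivatives there are
\[
D\mathcal T_1(e_j)=I-e_je_j^T+O(N^{-1/6}),\qquad D\mathcal T_2(e_j)=\av{f'(\x_j)\x_j^2}\,\Sigma^{-1}e_je_j^T+O(N^{-108}).
\]
Indeed, every entry of $\av{f'(\x_j)\x\x^T}$ except the $(j,j)$ entry contains a null factor. Hence $D\mathcal T(e_j)=O(N^{-1/6})$.

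By H\"older's inequality, Theorem \ref{thm:indep}(b) and \eqref{eq:cov}, the second derivative of $\mathcal T$ is bounded by a constant on $|u|\le2$. So there is a constant $a_0>0$ such that
\[
|\mathcal T(u)-e_j|\le\tfrac12|u-e_j|+O(N^{-109})\qquad\text{whenever }|u-e_j|\le a_0 .
\]
The same holds with estimated moments, and at $-e_j$ by relabeling. To \emph{polish} a vector means to apply $\mathcal T$ to it $C\log N$ times, discarding it if $\hat m_2$ ever exceeds a large constant. A vector within $a_0$ of $\pm e_j$ is polished to within $N^{-101}$.

\subsection{A sum of squares certificate for single neurons}

A \emph{pseudo-expectation} of degree $d$ is a linear functional $\pE$ on polynomials in $u$ of degree at most $d$. It satisfies $\pE1=1$, is nonnegative on squares, and vanishes on multiples of $\hat m_2-\mu_2$. Evaluation at a point with $\hat m_2(u)=\mu_2$ is an example.

\begin{lemma}\label{lem:sos}
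For every $\epsilon>0$ there are $\delta>0$ and integers $p,d$ such that, for large $N$, every pseudo-expectation of degree $d$ with
\begin{equation}\label{eq:axioms}
\pE\,\hat m_4\le\mu_4+\delta,\qquad \pE\,\hat m_{2p}\le2
\end{equation}
satisfies $\pE\sum_ju_j^4\ge1-\epsilon$ and $\pE|u|^4\le1+\epsilon$.
\end{lemma}

\begin{proof}
Write $F\preceq G$ if $G-F$ is a sum of squares plus a multiple of $\hat m_2-\mu_2$, with degrees bounded independently of $N$. We take $d$ larger than all degrees that occur. Sums and products of polynomials $\succeq0$ are $\succeq0$. By \eqref{eq:cov}, $u_j^2\preceq|u|^2\preceq\Lambda$ for a constant $\Lambda$. A univariate polynomial that is nonnegative where $t^2\le\Lambda$ has the form $s_0+(\Lambda-t^2)s_1$ with sums of squares $s_0,s_1$. So its value at $u_j$ is $\succeq0$.

\emph{Negligible polynomials.} Call a polynomial of bounded degree negligible if each monomial has coefficient $O(N^{-1/6-i/2})$, where $i$ is the number of its variables with exponent exactly $1$. For such $F$ we claim $\pm F\preceq O(N^{-1/6})$. Write $N^{-i/2}$ times the monomial as $ab$. Here $a$ is the product of its distinct variables, and $b$ has a factor $N^{-1/2}$ for each variable of exponent $1$ and a factor $u_j^{t-1}$ for each variable of exponent $t\ge2$. Then $\pm2ab\preceq a^2+b^2$, and the sums of $a^2$ and $b^2$ over all monomials are $\preceq C$. This proves the claim. In particular, $\hat m_k-m_k$ is negligible.

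\emph{Bounded high moments force sparsity.} Let $\sum'$ run over distinct $j_1,\dots,j_p$, and put
\[
Y={\sum}'\prod_au_{j_a}\psi(\x_{j_a}),\qquad P(u)={\sum}'\prod_au_{j_a}^2 .
\]
Expand $\av{(u\cdot\x)^pY}$. Consider a term in which $t$ of the indices of $Y$ are absent from the factor $(u\cdot\x)^p$. If $t=0$, the two lists of indices agree up to order, and the coefficient is $1+O(N^{-1/6})$. If $t\ge1$, there are $t$ null factors, so the coefficient is at most $N^{-110t}$, while at most $2t$ variables have exponent $1$. So up to negligible polynomials, $\av{(u\cdot\x)^pY}=p!\,P$. In the same way, $\av{Y^2}=p!\,\lambda^pP$. Since $\av{((u\cdot\x)^p-\lambda^{-p}Y)^2}\succeq0$, we get
\[
p!\,\lambda^{-p}P\preceq\hat m_{2p}+o(1),\qquad\text{so}\qquad \pE P\le3\lambda^p/p!\,.
\]

Split $u=b+s$, where $s_j=u_j(1-u_j^2/\Lambda)^L$ and $L$ is an integer. Then $s_j^2\preceq u_j^2$, $b_j^2\preceq u_j^2$ and $s_j^2\preceq\Lambda/L$. Separating the terms with a repeated index gives
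\[
|s|^{2p}\preceq P+p^2\Lambda^p/L .
\]
Given $\delta$, choose an even $p$ and then $L$ so that $\pE|s|^{2p}\le\delta^p$. The polynomial $\delta+t^p/\delta^{p-1}-t$ is nonnegative on $\R$, so it is a sum of squares. Therefore $\pE|s|^2\le2\delta$.

\emph{The sparse part sees independent neurons.} Each $b_j$ is divisible by $u_j^3$. By \eqref{eq:product}, $m_k(b)$ therefore differs from its value for independent neurons by a negligible polynomial. Up to such polynomials,
\[
m_2(b)=\mu_2|b|^2,\qquad m_4(b)=3\mu_2^2|b|^4-\kappa\sum_jb_j^4,\qquad m_6(b)\preceq15\Lambda^3 .
\]
Put $\mathcal E=|s|^2/\sqrt\delta+\sqrt\delta$, so that $\pE\mathcal E\le3\sqrt\delta$. Write $F=O(\mathcal E)$ if $\pm F\preceq C\mathcal E$ for large $N$, with $C$ independent of $\delta,p,L$. For a symmetric matrix $M$ of bounded norm,
\[
u^TMu-b^TMb=s^TM(u+b)=O(\mathcal E),
\]
because $|u+b|^2\preceq4\Lambda$. Taking $M=\Sigma$ gives $|b|^2=1+O(\mathcal E)$. Taking $M=I$ then gives $|u|^2=1+O(\mathcal E)$. Multiplying by $1+|b|^2$ and $1+|u|^2$ shows that $|b|^4$ and $|u|^4$ are also $1+O(\mathcal E)$.

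Finally, for variables $y,z$, both of the following inequalities hold with a sum of squares as the difference:
\[
(y+z)^4\ge y^4+4y^3z\ge y^4-2\sqrt\delta\,y^6-2z^2/\sqrt\delta .
\]
Substitute $y=b\cdot\x$ and $z=s\cdot\x$, and average. This gives
\[
\hat m_4(u)\succeq m_4(b)-C\mathcal E\succeq3\mu_2^2-\kappa\sum_ju_j^4-C\mathcal E .
\]
Hence $\kappa\,\pE\sum_ju_j^4\ge\kappa-C\sqrt\delta$ and $\pE|u|^4\le1+C\sqrt\delta$. Take $\delta$ small.
\end{proof}

In particular, a \emph{point} with $\hat m_2(u)=\mu_2$ that satisfies \eqref{eq:axioms} has $\max_ju_j^2\ge(1-\epsilon)/\sqrt{1+\epsilon}$. It therefore lies within $C\sqrt\epsilon$ of some $\pm e_j$.

\subsection{Finding all neurons}

The spectral constraints and Gaussian rounding below follow Ma, Shi and Steurer \cite{mss}.

\begin{proof}[Proof of Lemma \ref{lem:ica}]
Fix $\epsilon$ small compared with $a_0^2$. Suppose that we have polished vectors $\hat u_j$ for the neurons in a set $J$, and let $k=n-|J|\ge1$. For $j\in J$ compute
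\[
\hat a_j=\av{\psi(\hat u_j\cdot\x)\x}=\pm(1+o(1))e_j+O(N^{-100}).
\]
Let $v=Zu$ be whitened coordinates, in which $\hat m_2=\mu_2|v|^2$. By \eqref{eq:cov}, $Z$ and $Z^{-1}$ have bounded norm. Find a pseudo-expectation that satisfies \eqref{eq:axioms} and
\[
\pE\sum_{j\in J}(\hat a_j\cdot u)^2\le\frac1N,\qquad \|\pE\,vv^T\|\le\frac{C_2}k,\qquad \|\pE\,v^{\otimes3}(v^{\otimes3})^T\|\le\frac{C_2}k .
\]
For a large constant $C_2$, the uniform distribution on the normalized vectors $e_j$, $j\notin J$, satisfies these constraints with slack. Mixing in an inverse polynomial amount of the uniform measure on $|v|=1$ shows that the feasible set contains a ball of inverse polynomial radius in its affine hull. The set is also polynomially bounded, so the ellipsoid method finds a feasible point in polynomial time.

Put $\alpha_j=\pE u_j^4$ and $\beta_j=\pE\,u_j^2\sum_{i\ne j}u_i^2$. The first constraint and $u_j^4\preceq\Lambda u_j^2$ give $\sum_{j\in J}\alpha_j=o(1)$. By Lemma \ref{lem:sos}, $\sum_{j\notin J}\alpha_j\ge3/4$ and $\sum_j\beta_j\le2\epsilon$. So some $j\notin J$ has $\alpha_j-\beta_j/(8\epsilon)\ge1/(2k)$. The matrix $\pE\,u_j^2uu^T$ is positive semidefinite. Its $(j,j)$ entry is $\alpha_j$, and its other diagonal entries sum to at most $8\epsilon\alpha_j$. It therefore equals $\alpha_j(e_je_j^T+O(\sqrt\epsilon))$ in operator norm.

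For an $n\times n$ matrix $G$ define $\mathcal M(G)=\pE\,(v^TGv)\,vv^T$. Let $G_0$ be the symmetric matrix of Frobenius norm $1$ for which $v^TG_0v$ is a positive multiple of $u_j^2$. With $\bar v=Ze_j/|Ze_j|$, we have shown that
\[
\mathcal M(G_0)=\eta\,(\bar v\bar v^T+O(\sqrt\epsilon)),\qquad \eta\ge c/k .
\]

Now let $G$ be standard Gaussian, and write $\mathcal M(G)=\sum G_{ab}M_{ab}$. For a unit vector $y$, the Cauchy--Schwarz inequality for $\pE$ gives
\[
y^T\sum_{a,b} M_{ab}^2\,y=\big|\pE\,(y\cdot v)\,v^{\otimes3}\big|^2\le(C_2/k)^2 .
\]
For symmetric matrices with $\|\sum M_{ab}^2\|\le s^2$, one has $\Pr[\|\sum G_{ab}M_{ab}\|\ge t]\le2ne^{-t^2/2s^2}$ \cite{tropp}. So the symmetric set $\{G:\|\mathcal M(G)\|\le C\sqrt{\log N}/k\}$ has Gaussian measure at least $1/2$. By symmetry, its translate by $tG_0$ has measure at least $e^{-t^2/2}/2$. Take $t=C\sqrt{\log N/\epsilon}$. Then with probability at least $N^{-C/\epsilon}$,
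\[
\mathcal M(G)=t\eta\,(\bar v\bar v^T+O(\sqrt\epsilon)).
\]
In that case the top eigenvector gives a vector $u$ within $C\sqrt\epsilon\le a_0$ of $\pm e_j$.

Draw polynomially many matrices $G$. Polish each candidate, rescale it so that $\hat m_2=\mu_2$, test \eqref{eq:axioms} at that point, and polish it again if it passes. By the remark after Lemma \ref{lem:sos}, every survivor is within $N^{-101}$ of some $\pm e_i$. Outside a tiny probability, some survivor has $i\notin J$. We recognize it by its whitened distance from the vectors $\pm\hat u_j$, $j\in J$. Repeating this $n$ times gives the rows of $B$.
\end{proof}

\section{Recovering all layers in a linear number of rounds}

All queries are clipped to $[-1,1]$, and the encoder returns $0$ wherever an $\artanh$ is undefined. By (G1), a query that needs no clipping on $\Theta$ returns its average over $\Theta$ to within $2\tau$. Once a layer is found, we relabel its neurons so that the signed permutation is the identity. We define $E^l$ by $B^l\W^{l+1}=I+E^l$, and put $\hat\h^l=\artanh\hat\x^l$.

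\subsection{One round of refinement}

Fix $l\ge l_0$ and drop the index. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $\W^l$. It is nonzero because $N_l>N_{l-1}$, and $\Pi\h=0$. By (G3) and \eqref{eq:cov} for layer $l-1$, the matrix $H=\av{\h\h^T}$ has rank $N_{l-1}$, and its nonzero eigenvalues are at least $cN^{-8}$.

Besides $B$, the learner keeps an approximate relation $\nu$ and a fixed matrix $M$ with
\begin{equation}\label{eq:side}
|\nu|\le2,\qquad\min_a|\nu_a|\ge N^{-5},\qquad\|M\|\le N^9,\qquad\|MH-(I-\Pi)\|\le1/N .
\end{equation}
We say that the layer has \emph{accuracy} $\varepsilon$ if
\[
\max_{a,b}|E_{ab}|\le\varepsilon\qquad\text{and}\qquad|(I-\Pi)\nu|\le N^{20}\varepsilon .
\]

\begin{lemma}\label{lem:refine}
Suppose that \eqref{eq:side} holds, that the layer has a known accuracy $\varepsilon\le N^{-100}$, and that $|\hat\x-(I+E)\x|\le N^{-20}\varepsilon$ on $\Theta$. Then one unlabeled round with tolerance $N^{-42}$ improves the accuracy to $N^{-1/7}\varepsilon$. It moves $\nu$ by at most $N^{21}\varepsilon$, and multiplies $B$ by a matrix within $CN\varepsilon$ of $I$.
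\end{lemma}

\begin{proof}
On $\Theta$ we have $w_a=\cosh^2\h_a\le N^2$ and $|\hat\x_a-\x_a|\le3N\varepsilon$. The second derivative of $\artanh$ is $O(N^4)$ between $\x_a$ and $\hat\x_a$. So the residual $z=\nu\cdot\hat\h$ satisfies
\begin{equation}\label{eq:resid}
z=\big((I-\Pi)\nu\big)\cdot\h+\sum_{i,k}\nu_iE_{ik}\,w_i\x_k+O(N^{-18}\varepsilon).
\end{equation}
The first term is at most $N^{21}\varepsilon$ in size, and the second is $O(N^{7/2}\varepsilon)$.

Put $t_{ab}(\x)=\zeta(\x_a)\psi(\x_b)$ for $a\ne b$, and $t_{aa}(\x)=\zeta_1(\x_a)$. Query $z\,t_{ab}(\hat\x)$ and $z\hat\h_a$, each divided by $N^{23}\varepsilon$. This gives their averages to within $N^{-18}\varepsilon$.

By Lemma \ref{lem:test}(i)--(iii), the product $t_{ab}(\x)w_i\x_k$ contains a null factor unless $(i,k)=(a,b)$. In that case its average is $1+O(N^{-1/6})$. The product $t_{ab}(\x)\h_i$ always contains a factor of order at least $659$. Replacing $t_{ab}(\hat\x)$ by $t_{ab}(\x)$ costs $O(N^{22}\varepsilon^2)$. So the first family of queries yields
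\[
\nu_aE_{ab}(1+O(N^{-1/6}))+O(N^{-18}\varepsilon).
\]
Dividing by $\nu_a$ gives $\hat E_{ab}=E_{ab}+O(N^{-1/6}\varepsilon)$. Replace $B$ by $(I-\hat E)B$. The new error matrix $E-\hat E-\hat EE$ has entries at most $N^{-1/7}\varepsilon$.

By \eqref{eq:resid}, the second family yields a vector $y=H(I-\Pi)\nu+O(N^5\varepsilon)$. By \eqref{eq:side}, $My=(I-\Pi)\nu+O(N^{19}\varepsilon)$. Replace $\nu$ by $\nu-My$. Its new component in the range of $I-\Pi$ is $O(N^{19}\varepsilon)$, as required.
\end{proof}

\subsection{The schedule}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a)]
Let $K$ be a large integer constant, and put
\[
t_l=K(D-l),\qquad\varepsilon_l(t)=N^{-100-(t-t_l)/7}.
\]
For $l_0\le l<D$, layer $l$ is initialized in rounds $t_l-1$ and $t_l$. It is refined in every later round up to $t_{l_0}$. We show by induction on $t$ that, after round $t$, every initialized layer has accuracy $\varepsilon_l(t)$, satisfies \eqref{eq:side}, and has $\|B^l\|\le N^5$.

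These properties imply
\begin{equation}\label{eq:err}
|\hat\x^l-\x^l|\le N^2\varepsilon_l(t)\qquad\text{on }\Theta .
\end{equation}
Indeed, \eqref{eq:err} holds for $l=D$ by the assumed precision of the input. If it holds for $l+1$, then
\[
|\hat\x^l-(I+E^l)\x^l|=|B^l(\hat\h^{l+1}-\h^{l+1})|\le N^{10}\varepsilon_{l+1}(t)=N^{10-K/7}\varepsilon_l(t)\le N^{-20}\varepsilon_l(t).
\]
This gives \eqref{eq:err} for $l$. It is also the hypothesis of Lemma \ref{lem:refine}, so all initialized layers can be refined in the same round. The changes in $\nu$ and $B^l$ form geometric series. They are too small to violate \eqref{eq:side} or the bound on $\|B^l\|$, given the slack in the initialization, which we now describe.

In round $t_l-1$, query the monomials of degree at most $k_1$ in $\hat\h^{l+1}/(2\log N)$. By \eqref{eq:err}, for large $K$ and small enough $\tau=N^{-C}$ this gives the moments of $\h^{l+1}$ to any required polynomial accuracy. Let the rows of $U$ be the top $N_l$ eigenvectors of the estimated second moment matrix. Then $U\h^{l+1}=A\x^l$, where $A=U\W^{l+1}$ has $\|A\|\le C$ and $\|A^{-1}\|\le2N^4$. Lemma \ref{lem:ica} provides $B$, and we set $B^l=BU$. After relabeling, $\max|E^l_{ab}|\le N^{-100}$ and $\|B^l\|\le3N^4$.

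In round $t_l$, query the second moments of $\hat\h^l$. This gives a symmetric matrix $\hat H$ with $\|\hat H-H\|\le N^{-95}$. Let $\hat\Pi$ project onto its bottom $N_l-N_{l-1}$ eigenvectors. The spectral gap of $H$ gives $\|\hat\Pi-\Pi\|\le CN^{-87}$. Let $M$ be the pseudo-inverse of $(I-\hat\Pi)\hat H$. It satisfies \eqref{eq:side}.

Finally, draw a standard Gaussian vector $y$ and set $\nu=\hat\Pi y/|\hat\Pi y|$. Before conditioning on goodness, $\Pi y/|\Pi y|$ is uniform on the sphere, by rotation invariance of $\W^l$. So outside probability $O(N^{-3})$ per layer, all its coordinates are at least $3N^{-5}$ in size, $|\Pi y|\ge N^{-3}$, and $|y|\le N$. Then $\nu$ is within $N^{-80}$ of this vector. The layer thus has accuracy $N^{-100}$, which closes the induction.

After $t_{l_0}\le KD$ rounds, \eqref{eq:err} gives the claim. Each round takes polynomial time.
\end{proof}

\section{Reading out the angle}

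We take $l_0$ large enough that Lemma \ref{lem:pair}(b) applies at $l_0+1$ whenever $|\theta-\theta'|\ge1/N$. Write $\hat\x=\hat\x^{l_0}$, which is within $N^{-98}$ of $\x^{l_0}$ on $\Theta$.

\subsection{With one labeled round}

\begin{proof}[Proof of Theorem \ref{thm:upper}(b)]
By (G3), the map $\theta\mapsto\x^{l_0}(\theta)$ is $N^{K_0}$-Lipschitz for a constant $K_0$. Put $\delta_0=N^{-K_0-5}$. We hash by random hyperplanes \cite{charikar}. Choose $k=O(\log N)$ with $(2/3)^k\le\delta_0N^{-3}$, and draw standard Gaussian vectors $y_1,\dots,y_k$. The signs of the numbers $y_i\cdot\hat\x$ divide the data into polynomially many cells. For each cell, query its indicator, and its indicator times $\cos\theta$. On that cell let $f$ be the ratio of the answers, clipped to $[-1,1]$, or $0$ if the denominator is not positive.

Take $\theta$ uniform. By (G1), $\theta\in\Theta$ and $|\hat\x(\theta)|\ge1$ outside a tiny probability. So outside probability $O(N^{-2}\log N)$, we have $|y_i\cdot\hat\x(\theta)|\ge N^{-2}$ and $|y_i|\le N$ for all $i$. Then every point of $\Theta$ within $2\pi\delta_0$ of $\theta$ lies in the same cell. That cell therefore has mass at least $\delta_0$.

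If $|\theta-\theta'|\ge1/N$, then apart from a tiny set of pairs, $\hat\x(\theta)$ and $\hat\x(\theta')$ make an angle of at least $\pi/3$. They share a cell with probability at most $(2/3)^k$. By Markov's inequality, outside probability $O(N^{-2})$ such points $\theta'$ have mass at most $\delta_0/N$ in the cell of $\theta$.

If $\tau\le\delta_0/N$, these two facts give $f=\cos\theta+O(1/N)$. By Markov's inequality again, with probability $1-1/N$ over the hyperplanes the exceptional $\theta$ have measure $O(\log N/N)$. Hence $\mathrm{err}(f)\le N^{-1/2}$.
\end{proof}

\subsection{Without labels}

\begin{proof}[Proof of Theorem \ref{thm:unsup}]
Answer each unlabeled round by empirical averages over $\lceil N\tau^{-2}\rceil$ fresh samples. By Hoeffding's inequality, all answers are within $\tau$ outside a tiny probability. This builds the encoder. We then apply Isomap \cite{isomap} to $\hat\x$.

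Put $\delta_1=N^{-1}\chi_1^{-l_0/2}$ and draw $\lceil N/\delta_1\rceil$ further samples. Consider them together with an independent uniform test point. Outside a tiny probability, all these points lie in $\Theta$, all pairs satisfy Lemma \ref{lem:pair}, and neighbors on the circle are within $\delta_1$. Define
\[
\ell(\theta,\theta')=\frac{\sw|\x^{l_0}(\theta)-\x^{l_0}(\theta')|}{\sqrt{N_{l_0}\,q^*\chi_1^{l_0}}}=\sqrt{\frac{d^{l_0+1}}{q^*\chi_1^{l_0}}}.
\]
The encoder computes $\ell$ to within $N^{-97}\delta_1$. Since $d^1=2q^*(1-\cos(\theta-\theta'))$, Lemma \ref{lem:pair}(c) shows that
\[
\ell(\theta,\theta')=|\theta-\theta'|\,(1+O(\omega\log N))
\]
whenever $\ell\le3\delta_1$ or $|\theta-\theta'|\le\delta_1$.

Join two points if their computed $\ell$ is at most $2\delta_1$, and use that value as the edge length. Neighbors on the circle are joined, and every edge obeys the estimate above. The errors from the encoder sum to $O(N^{-96})$ along any simple path. So graph distances equal distances on the circle up to $O(\omega\log N)$, with or without the test point.

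Fix a sample $\theta_1$, and a sample $\theta_2$ whose graph distance from $\theta_1$ is closest to $\pi/2$. Let $\Psi$ add its argument to the graph and return the cosines of its graph distances to $\theta_1$ and $\theta_2$. At the test point this equals
\[
\big(\cos(\theta-\theta_1),\ \pm\sin(\theta-\theta_1)\big)+O(\omega\log N),
\]
with a sign that does not depend on $\theta$. Since $\omega\log N=o(N^{-1/3})$, Markov's inequality over the test point completes the proof.
\end{proof}

\end{document}
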